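# The price of not knowing the input distribution in optimization with partially specified queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In optimization with partially specified queries, a learner fixes some input variables of a black-box function, and the others are drawn from the corresponding conditional of an input distribution. We ask how much regret is caused by not knowing this distribution. For discrete variables and bounded functions, we show that the price is additive. Up to logarithmic factors, one algorithm attains, on *every* input distribution, the minimax regret of a learner who knows that distribution, plus the number $K$ of available queries. The variables may be arbitrarily dependent, and the queries may be arbitrarily rare. The additive term cannot be removed. When the control variable sets have a common size, the worst-case regret over $T$ iterations is $\tilde\Theta(\min\{T,K+\sqrt{DT}\})$, where $D$ is an explicit count that can be exponentially smaller than $K$. The algorithm never estimates the input distribution. It shares observations among queries by averaging over perfect matchings.

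**Keywords** partially specified queries · multi-armed bandit · conditional sampling · perfect matchings

## 1 Introduction

Bayesian optimization with partially specified queries (BOPSQ) was introduced by Hayashi, Honda and Kashima (2022). It models experiments in which only some inputs can be chosen. A crowdsourcing requester, for example, may ask for a worker of a given age or for a worker from a given country. The platform supplies a random worker who qualifies, and the requester then sees all of the worker's attributes and the quality of the work.

Hayashi et al. gave one algorithm for a known input distribution and another for an unknown distribution with independent coordinates. The two performed almost equally well in their experiments. For dependent coordinates, they showed by example that the answers to one query can say nearly nothing about another. This suggests that ignorance of the distribution is cheap under independence, but that in general each of the $K$ queries must be learned separately. Doing so gives regret $\tilde O(\sqrt{KT})$, which is the best published bound we know for arbitrary dependence.

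However, the answers to all queries are conditionals of *one* distribution. We therefore ask the following question. **Given an arbitrary input distribution, how much better can a learner do by knowing it?** We show that the knowledge is worth about one trial of each query.

The idea is simple for two queries. Suppose that the requester asks once for a 30-year-old and once for a worker from Japan, and that both workers turn out to be 30-year-olds from Japan. Whatever the population, the two workers were equally likely to arrive in the opposite order, so their outputs can be averaged without bias. With many queries, answers can also be exchanged along long cycles. We prove that these exchanges recover nearly all the benefit of knowing the distribution.

Our contributions are as follows:

1. We propose an algorithm whose regret on every input distribution $P$ is $\tilde O(R^{\rm known}_T(P)+K)$, where $R^{\rm known}_T(P)$ is the minimax regret of a learner who is told $P$.
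2. We show that the additive term is necessary. For control variable sets of a common size, we determine the worst-case regret at every horizon up to logarithmic factors. The lower bound holds even if the objective function is revealed.
3. We show that the improvement over $\sqrt{KT}$ disappears when the unspecified variables are not observed.

Section 2 reviews the known distribution case, and Sect. 3 states the problem. Section 4 presents the algorithm and its guarantee. Section 5 treats worst-case distributions. Sections 6 and 7 discuss related work and conclude. The proofs are in the appendices.

## 2 Review of bandits with known outcome distributions

When the input distribution is known, BOPSQ is a bandit problem with *mediator feedback*. Each of $K$ actions has a known distribution $p_a$ over outcomes, and the learner observes an outcome and its reward. Importance weighting then lets one observation serve many actions.

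The gain is measured by the $\chi^2$-capacity

$$\mathcal C=\sup_\tau\sum_a\tau_a\,\chi^2(p_a\,\|\,p_\tau),\qquad p_\tau=\sum_a\tau_ap_a,$$

where $\tau$ ranges over probability vectors. For rewards in $[0,1]$, Eldowa et al. (2024, Theorem 1) proved that EXP4 has regret at most

$$2\max\{\sqrt{e\,\mathcal C\,T\log K},\ \log K\}.\tag{1}$$

If the $p_a$ are unknown and unrelated to each other, the worst-case rate returns to $\sqrt{KT}$ (Liu et al. 2024).

## 3 Problem setting

### 3.1 Notation

Let $\mathcal X=\prod_{i=1}^d\{0,\dots,q_i-1\}$ with all $q_i\ge2$. Let $\mathcal I$ be a non-empty family of non-empty *control variable sets* $I\subseteq[d]$. We identify a query $(I,v)$ with the event $A=\{x:x^I=v\}$, and write $\mathcal A$ for the set of queries. Two counts appear in the results:

$$K=|\mathcal A|,\qquad D=\#\{x\in\mathcal X:\operatorname{supp}(x)\subseteq I\text{ for some }I\in\mathcal I\}.$$

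Here $\operatorname{supp}(x)$ is the set of nonzero coordinates of $x$. Thus $D$ is the number of distinct points obtained by completing queries with zeros, and $D\le K$. For binary variables and all control variable sets of size $k\le d/3$, we have $K=2^k\binom dk$ but $D\le2\binom dk$.

We write $p(g)=\sum_xp(x)g(x)$ and $H_n=\sum_{r=1}^n1/r$, and we set $0/0=0$. The symbols $O$ and $\Omega$ hide absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\log(KT)$.

### 3.2 Framework

An input distribution is any distribution $P$ on $\mathcal X$ with $P(A)>0$ for all $A\in\mathcal A$. Put $p_A=P(\cdot\mid A)$. In iteration $t$, the learner chooses $A_t\in\mathcal A$. It observes $X_t\sim p_{A_t}$ and $Y_t=f(X_t)+\eta_t$, where $f:\mathcal X\to[-1,1]$ and the $\eta_t$ are independent standard Gaussian variables.

This is the protocol of Hayashi et al., with two changes. First, the domain is finite. Continuous variables requested through finitely many ranges are also covered (Appendix D). Second, $f$ is an arbitrary bounded function and is not drawn from a Gaussian process. Section 5 discusses both choices.

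### 3.3 Regret

Let $\mu_A=p_A(f)$, and define

$$\operatorname{Regret}_T(P,f)=T\max_A\mu_A-\mathbb E\sum_{t=1}^T\mu_{A_t}.$$

We compare

$$R^{\rm known}_T(P)=\inf_{\rm alg}\sup_f\operatorname{Regret}_T(P,f)\quad\text{and}\quad R_T^{\rm unknown}=\inf_{\rm alg}\sup_{P,f}\operatorname{Regret}_T(P,f).$$

In the first quantity, the algorithm may be designed for the particular $P$.

## 4 Algorithm and regret bounds

### 4.1 Benchmark for a known input distribution

For a set $\mathcal U$ of $n\ge1$ queries, let $\bar p=\frac1n\sum_{A\in\mathcal U}p_A$, and define

$$C(\mathcal U)=\frac1n\sum_{A\in\mathcal U}\sum_x\frac{p_A(x)^2}{\bar p(x)},\qquad C_P=\max_{\mathcal U}C(\mathcal U).$$

The value $C(\mathcal U)$ is $1$ if the conditionals coincide and $n$ if their supports are disjoint. The quantity $C_P-1$ is the capacity of Sect. 2 with $\tau$ restricted to uniform distributions on subsets. We first show that no learner beats this quantity by much, even when it knows $P$.

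**Theorem 1** *For every input distribution $P$ and every $T$,*

$$R_T^{\rm known}(P)\ge\frac1{128}\sqrt{\frac{C_PT}{H_K}}-K.$$

The difficulty is that queries outside the maximizing set may be very informative. We handle them by lowering the objective at each point in proportion to the information that the point provides. The proof is in Appendix A.

### 4.2 MEPSQ for an unknown input distribution

#### 4.2.1 Matching estimator

A *sweep* of $\mathcal U=\{A_1,\dots,A_n\}$ makes each query once and yields $(X_i,Y_i)_{i=1}^n$. Call a permutation $\sigma$ *feasible* if $X_{\sigma(i)}\in A_i$ for all $i$. The feasible permutations are the perfect matchings between queries and answers, and the identity is always one of them. Let $M_{ij}$ be the fraction of feasible permutations with $\sigma(i)=j$, and set

$$\tilde\mu_i=\sum_{j=1}^nM_{ij}Y_j.\tag{2}$$

This estimator uses no knowledge of $P$. Averages of this form are known as infinite swapping in the Monte Carlo literature (see Sect. 6). Our main technical result is the following variance bound.

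**Lemma 1** *For all $P$, $f$ and $\mathcal U$, we have $\mathbb E\tilde\mu_i=\mu_{A_i}$ for every $i$, and*

$$\sum_{i=1}^n\operatorname{Var}(\tilde\mu_i)\le32\,H_n\,C(\mathcal U).$$

The raw outputs $Y_i$ have total variance at least $n$. The lemma replaces $n$ by $C(\mathcal U)$, up to a logarithm, from a single answer per query and without any overlap assumption.

The learner does not know which queries have small variance. Because (2) is exactly unbiased, it can find out by repeating the sweep. Let

$$L=\log(6KT^3),\qquad b=1+\sqrt{2L},$$

and clip each estimate to $[-b,b]$. After $r\ge2$ sweeps of the same set, let $\hat m_A$ and $\hat v_A$ be the sample mean and unbiased sample variance of the clipped estimates for $A$. Define the width

$$w_A=\sqrt{2\hat v_AL/r}+5bL/(r-1).\tag{3}$$

Algorithm 1 uses these widths within phased elimination. We call it matching-based elimination with partially specified queries (MEPSQ).

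**Algorithm 1** MEPSQ

**Input:** the query set $\mathcal A$ and a budget $T$. The algorithm stops when $T$ queries have been made.

Initialize $\mathcal V\leftarrow\mathcal A$. For each *phase* $\ell=1,2,\dots$:

1. Set $\epsilon\leftarrow2^{-\ell}$ and $\mathcal U\leftarrow\mathcal V$.
2. While $\mathcal U\ne\emptyset$, run the following *stage* with fresh data.
   - Sweep $\mathcal U$ repeatedly until $w_A\le\epsilon$ for at least half of the queries in $\mathcal U$.
   - For these queries, record $\hat\mu_A\leftarrow\hat m_A$ and remove $A$ from $\mathcal U$.
3. Set $\mathcal V\leftarrow\{A\in\mathcal V:\hat\mu_A\ge\max_{A'\in\mathcal V}\hat\mu_{A'}-2\epsilon\}$.

Computing $M$ exactly requires permanents. Sampling matchings instead gives the same guarantee in time polynomial in $K$, $T$ and the length of an input (Appendix D).

#### 4.2.2 Regret bound

**Theorem 2** *For every family $\mathcal I$, input distribution $P$, objective $f$ and horizon $T$, MEPSQ satisfies*

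$$\operatorname{Regret}_T(P,f)=O\big(\sqrt{C_PTL}\,\log K+KL^{5/2}\big).$$

*Consequently, for every $P$,*

$$\sup_f\operatorname{Regret}_T(P,f)=O\big(L^2R_T^{\rm known}(P)+KL^{5/2}\big).\tag{4}$$

Lemma 1 and Theorem 2 are proved in Appendix B. Inequality (4) answers our question. It holds for each distribution separately, so MEPSQ benefits from any feature of $P$ that helps the informed learner. The additive term does not depend on $P$ at all.

## 5 Worst-case input distributions

We now identify the hardest distributions and show that the additive term is needed.

**Theorem 3**

*(a) For every family $\mathcal I$ and every $P$, we have $C_P\le D$. Moreover,*

$$\sup_PR^{\rm known}_T(P)=\tilde\Theta\big(\min\{T,\sqrt{DT}\}\big),$$

*and the same holds with the supremum restricted to product distributions.*

*(b) Suppose that all control variable sets have size $k$, where $2\le k<d$. Then*

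$$R_T^{\rm unknown}=\tilde\Theta\big(\min\{T,K+\sqrt{DT}\}\big).$$

*More precisely, for each $T$ there is a single function $f$ such that every algorithm, even one that knows $f$, satisfies*

$$\sup_P\operatorname{Regret}_T(P,f)\ge\frac{\min\{T,K+\sqrt{DT}\}}{40(k+1)}.\tag{5}$$

*(c) Under the assumption of (b), suppose that the learner observes $Y_t$ but not $X_t$. Then the minimax regret over $(P,f)$ is $\tilde\Theta(\min\{T,\sqrt{KT}\})$.*

The proof is in Appendix C. Since $k\le\log_2K$, the factor $k+1$ is logarithmic. Control variable sets of a common size are the case that Hayashi et al. single out as typical in practice.

At $T=K$, the informed learner has regret $\tilde O(\sqrt{DK})$ on every distribution. By (5), every uninformed learner has regret $\Omega(K/k)$ on some distribution. When $D$ is much smaller than $K$, the additive term in (4) is therefore optimal up to logarithmic factors.

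For $T\ge K^2/D$, in contrast, an unknown dependent distribution is no harder in the worst case than a known product distribution. The leading term improves on $\sqrt{KT}$ by the factor $\sqrt{K/D}$, which is at least $2^{(k-1)/2}$ in the binary example of Sect. 3.1. Thus the combinatorial search described by Hayashi et al. is unavoidable, but the learner does not have to estimate every query separately to high accuracy.

Inequality (5) also explains our setting. It becomes linear in $T$ as the alphabets grow, so exact specification of continuous variables requires some assumption on $P$. It also holds with $f$ revealed, so even complete knowledge of the objective does not improve the worst-case rate.

## 6 Related work

The closest work is Hayashi et al. (2022). Their bounds exploit a kernel and allow continuous domains, but require a known distribution or independent coordinates. Tay et al. (2023) added query costs and assumed a known distribution. The analysis of indirect queries by Zhang et al. (2024) also assumes that the conditional distributions are known.

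Regret bounds that exploit overlap between known outcome distributions go back to McMahan and Streeter (2009). Eldowa et al. (2024) proved (1), together with nearly matching lower bounds for three families of distributions. Drazkowski et al. (2027) obtained further adaptive guarantees for known distributions and noted that capacity is bounded by rank, which we use in Theorem 3(a). Liu et al. (2024) gave a rank-based regret bound and showed that some prior knowledge of the distributions is necessary in general. Theorem 2 shows that none is necessary when the distributions are conditionals of a common one.

The estimator (2) has several precedents. Infinite swapping was studied by Dupuis et al. (2012), and its unbiasedness for independent samples by Dupuis et al. (2018). Roet et al. (2022) expressed it through permanents, including the case of indicator weights. Uniformly random feasible permutations also underlie tests for truncated data (Efron and Petrosian 1999; Diaconis et al. 2001). Estimation from several conditionals is an instance of the biased sampling model of Vardi (1985). We are not aware of an earlier finite-sample bound like Lemma 1.

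The proof of Lemma 1 compares a shuffled sample with an i.i.d. sample. Han and Niles-Weed (2024) bounded the $\chi^2$-divergence between such samples in terms of the capacity. Their bounds that are independent of the sample size do not apply to mutually singular components, which disjoint queries produce. We use relative entropy and the chain rule in random order, a device familiar from Radhakrishnan (1997). The elimination scheme follows Even-Dar et al. (2006) and Mnih et al. (2008). The Hamming layers in Appendix C resemble the constant-weight test sets of Tang and Woo (1983).

Finally, Chierichetti et al. (2026) and Kleinberg et al. (2026) studied learning a distribution from conditional samples. Their bounds involve the size of the domain, which here can be exponentially larger than $K$.

## 7 Conclusion

We showed that, up to logarithmic factors, not knowing the input distribution costs an additive $K$ in regret. This is an upper bound for every distribution, and it is tight in the worst case.

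The results have three limits. The logarithmic factors are not sharp. The lower bound of order $K$ is proved only for control variable sets of a common size. The benchmark in (4) is minimax over all bounded objectives, and an informed learner with a strong prior on $f$ can do better than that benchmark. Determining the price for a given kernel and a given distribution remains open. We have not evaluated MEPSQ experimentally.

## A Proof of Theorem 1

Let $\mathcal U$ attain $C_P$. Put $n=|\mathcal U|$ and $c_A=\sum_xp_A(x)^2/\bar p(x)$, and sort these numbers as $c_{(1)}\ge\dots\ge c_{(n)}$. There is an $s$ such that

$$W:=s\,c_{(s)}/n\ge C_P/H_K,$$

since otherwise $\frac1n\sum_sc_{(s)}<C_P$. It suffices to prove $R_T^{\rm known}(P)\ge\sqrt{WT}/128$ under the assumption $\sqrt{WT}\ge K$, because the theorem is trivial otherwise. Fix an algorithm.

**Case $W<16$.** Take any query $A$. Some other query is disjoint from it. Let $\epsilon=1/(2\sqrt T)$ and $f_\pm=\pm\epsilon(2\cdot\mathbb 1_A-1)$. Both objectives have optimal value $\epsilon$, and the two gaps of any query sum to $2\epsilon$.

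The KL divergence between the two laws of the history is $2\epsilon^2T=1/2$, so their total variation distance is at most $1/2$. The two regrets therefore sum to at least $\epsilon T$. One of them is at least $\sqrt T/4\ge\sqrt{WT}/16$.

**Case $W\ge16$.** Let $\operatorname{Avg}$ denote the average over the $s$ queries with the largest $c_A$. Each of them has $c_A\ge nW/s$. Define

$$u_A=\frac{p_A}{c_A\,\bar p},\qquad h=W\operatorname{Avg}u_A^2.$$

Since $\operatorname{Avg}p_A\le(n/s)\bar p$, we have

$$p_A(u_A)=1,\qquad\operatorname{Avg}u_A\le\frac1W,\qquad0\le u_A\le\frac KW,\qquad0\le h\le\frac KW.\tag{6}$$

The third statement follows from the second, and the fourth follows from the second and third. Also, $\bar p(u_A^2)=1/c_A\le s/(nW)$, so

$$\operatorname{Avg}p_A(h)\le(n/s)\,\bar p(h)\le1.\tag{7}$$

Set $\epsilon=\frac18\sqrt{W/T}$, $f_0=-\epsilon h/8$ and $f_A=f_0+\epsilon u_A$. By (6), these functions are bounded in absolute value by $\epsilon K/W\le1$. Let $\mathbb P_0$ and $\mathbb P_A$ be the corresponding laws of the history.

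By (7), the optimal value under $f_0$ is at least $-\epsilon/8$. Hence

$$\operatorname{Regret}_T(P,f_0)\ge\frac\epsilon8\Big(\mathbb E_0\sum_th(X_t)-T\Big).$$

If $\mathbb E_0\sum_th(X_t)>2T$, this is at least $\epsilon T/8$, and we are done. Otherwise,

$$\operatorname{Avg}\operatorname{KL}(\mathbb P_0\|\mathbb P_A)=\frac{\epsilon^2}{2W}\,\mathbb E_0\sum_th(X_t)\le\frac1{64}.$$

Pinsker's and Jensen's inequalities give $\operatorname{Avg}\operatorname{TV}(\mathbb P_0,\mathbb P_A)\le1/8$.

Let $E_{A,t}$ be the event $p_{A_t}(u_A)>1/2$. By (6) and Markov's inequality, $\operatorname{Avg}\mathbb P_0(E_{A,t})\le2/W\le1/8$. Thus $\operatorname{Avg}\mathbb P_A(E_{A,t})\le1/4$.

By (7), at least half of the $s$ queries satisfy $p_A(h)\le2$. For such an $A$, the optimal value under $f_A$ is at least $3\epsilon/4$. Outside $E_{A,t}$, the query $A_t$ has value at most $\epsilon/2$. Since all gaps are nonnegative,

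$$\operatorname{Avg}\operatorname{Regret}_T(P,f_A)\ge\frac{\epsilon T}4\Big(\frac12-\frac14\Big)=\frac{\sqrt{WT}}{128}.\qquad\square$$

## B Proof of Theorem 2

### B.1 Proof of Lemma 1

Write $p_i=p_{A_i}$ and $F=(f(X_j))_{j=1}^n$.

**Reduction to signs.** Given $X_1,\dots,X_n$, draw independent signs $\xi_i\in\{-1,1\}$ with law $\kappa(\cdot\mid X_i)$, where

$$\kappa(s\mid x)=\tfrac12+\tfrac14\,s f(x)\ge\tfrac14.$$

The matrix $M$ depends only on $X_1,\dots,X_n$. Conditioning on these variables gives $\mathbb E\tilde\mu_i=2\,\mathbb E(M\xi)_i$ and

$$\operatorname{Var}(\tilde\mu_i)=\operatorname{Var}((MF)_i)+\mathbb E\sum_jM_{ij}^2,$$

$$\operatorname{Var}((M\xi)_i)\ge\tfrac14\operatorname{Var}((MF)_i)+\tfrac34\,\mathbb E\sum_jM_{ij}^2.$$

Therefore

$$\operatorname{Var}(\tilde\mu_i)\le4\operatorname{Var}((M\xi)_i).\tag{8}$$

**The estimator as a conditional expectation.** The pairs $Z_i=(X_i,\xi_i)$ are independent. Let $\pi$ be an independent uniform permutation, and let $S=(S_1,\dots,S_n)$ be the shuffled list with $S_t=Z_{\pi(t)}$. The joint probability of a permutation $\pi$ and a list $((x_t,s_t))_t$ is

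$$\frac{\prod_tP(x_t)\,\kappa(s_t\mid x_t)}{n!\,\prod_iP(A_i)}\ \prod_t\mathbb 1[x_t\in A_{\pi(t)}].$$

Only the indicators depend on $\pi$. Given $S$, the assignment of list entries to queries is thus uniform over the feasible assignments. The average over these assignments does not depend on the order of the list, so

$$(M\xi)_i=\mathbb E[\xi_i\mid S].$$

In particular, $\mathbb E\tilde\mu_i=2\,\mathbb E\xi_i=\mu_{A_i}$.

By Pinsker's inequality, two sign distributions with means $a$ and $a'$ have KL divergence at least $(a-a')^2/2$. Write $\operatorname{MI}$ for mutual information. Since the $\xi_i$ are independent,

$$\sum_i\operatorname{Var}((M\xi)_i)\le2\sum_i\operatorname{MI}(\xi_i;S)\le2\operatorname{MI}(\xi;S).\tag{9}$$

**Information in the shuffled list.** Let $\bar\nu(x,s)=\bar p(x)\kappa(s\mid x)$, and put $\|g\|^2=\sum_zg(z)^2/\bar\nu(z)$. Let $\nu_i$ be the conditional law of $Z_i$ given $\xi_i$. The random vectors $g_i=\nu_i-\bar\nu$ are independent, and $\sum_i\mathbb Eg_i=0$. Since $\mathbb P(\xi_i=s)\ge1/4$,

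$$\mathbb E\|g_i\|^2\le\mathbb E\|\nu_i\|^2=\sum_x\frac{p_i(x)^2}{\bar p(x)}\sum_s\frac{\kappa(s\mid x)}{\mathbb P(\xi_i=s)}\le4\sum_x\frac{p_i(x)^2}{\bar p(x)}.\tag{10}$$

Let $R_t=[n]\setminus\{\pi(1),\dots,\pi(t-1)\}$ and $r=n-t+1$. Given $\xi$, $S_1,\dots,S_{t-1}$ and $\pi(1),\dots,\pi(t-1)$, the law of $S_t$ is $\frac1r\sum_{i\in R_t}\nu_i$. Hence

$$\begin{aligned}\operatorname{MI}(\xi;S)&\le\mathbb E\operatorname{KL}\big(\operatorname{Law}(S\mid\xi)\,\|\,\bar\nu^{\otimes n}\big)\\&\le\sum_t\mathbb E\operatorname{KL}\Big(\frac1r\sum_{i\in R_t}\nu_i\,\Big\|\,\bar\nu\Big)\le\sum_t\frac1{r^2}\,\mathbb E\Big\|\sum_{i\in R_t}g_i\Big\|^2.\end{aligned}$$

The second inequality uses the chain rule and convexity, and the third uses $\operatorname{KL}\le\chi^2$.

The set $R_t$ is a uniform $r$-subset of $[n]$ and is independent of $\xi$. The cross terms in the last expectation therefore add up to a nonnegative multiple of

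$$\sum_{i\ne j}\langle\mathbb Eg_i,\mathbb Eg_j\rangle=-\sum_i\|\mathbb Eg_i\|^2\le0.$$

By (10), the diagonal terms add up to $\frac rn\sum_i\mathbb E\|g_i\|^2\le4rC(\mathcal U)$. Thus $\operatorname{MI}(\xi;S)\le4H_nC(\mathcal U)$. Combining this with (8) and (9) proves the lemma. $\square$

### B.2 Regret analysis

**Concentration.** Consider $r\ge2$ i.i.d. variables in $[-b,b]$ with mean $m$, variance $v$, sample mean $\hat m$ and unbiased sample variance $\hat v$. By Maurer and Pontil (2009, Theorems 4 and 10), with probability at least $1-6e^{-L}$,

$$|\hat m-m|\le\sqrt{\frac{2\hat vL}r}+\frac{14bL}{3(r-1)}\quad\text{and}\quad\sqrt{\hat v}\le\sqrt v+2b\sqrt{\frac{2L}{r-1}}.\tag{11}$$

Given the history before a stage, the sweeps of that stage are i.i.d. Take a union bound over at most $T$ stages, $T$ values of $r$ and $K$ queries. Then (11) holds throughout the run with probability at least $1-1/T$. The complementary event contributes at most $2$ to the regret, so we assume (11) from now on.

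Given the inputs of a sweep, $\tilde\mu_i$ is Gaussian with mean in $[-1,1]$ and variance at most $1$. Clipping therefore changes its expectation by at most $\mathbb E(|\eta_1|-\sqrt{2L})_+\le e^{-L}$. Clipping is 1-Lipschitz, so it does not increase the variance. Let $v_A$ be the variance of the clipped estimate for $A$. From (3) and (11),

$$|\hat m_A-\mu_A|\le w_A\le\sqrt{2v_AL/r}+9bL/(r-1).\tag{12}$$

**Length of a phase.** Put $V=32H_KC_P$, and consider a stage with $n$ queries. By Lemma 1, at least half of them have $v_A\le2V/n$. By (12), these have $w_A\le\epsilon$ as soon as

$$r\ge\frac{16VL}{n\epsilon^2}\quad\text{and}\quad r-1\ge\frac{18bL}\epsilon.$$

The stage thus uses at most $16VL/\epsilon^2+20nbL/\epsilon$ iterations.

Each stage at least halves $\mathcal U$. A phase therefore has at most $\log_2(2K)$ stages, whose sizes sum to at most $2K$. With $\Lambda=VL\log_2(2K)$, phase $\ell$ uses at most

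$$16\Lambda\,4^\ell+40KbL\,2^\ell$$

iterations.

**Summation.** By (12), an optimal query is never eliminated, and every query that survives phase $\ell$ has gap at most $4\cdot2^{-\ell}$. Every query made in phase $\ell$ therefore has gap at most $8\cdot2^{-\ell}$. For any integer $\ell_0\ge0$, the sum of the gaps is at most

$$256\Lambda\,2^{\ell_0}+320KbL\,\ell_0+4T\,2^{-\ell_0}.$$

If $T\ge\Lambda$, choose $\ell_0=\lfloor\frac12\log_2(T/\Lambda)\rfloor$. If $T<\Lambda$, use the trivial bound $2T\le2\sqrt{\Lambda T}$. In both cases,

$$\operatorname{Regret}_T(P,f)\le264\sqrt{\Lambda T}+160KbL\log_2T+2.$$

This is the first claim. Theorem 1 gives $\sqrt{C_PT}\le128\sqrt{H_K}\,(R^{\rm known}_T(P)+K)$, and (4) follows. $\square$

## C Proof of Theorem 3

We use two standard facts.

First, suppose that every $p_A$ changes by at most $\delta$ in total variation. By coupling, the regret of any algorithm on any $f$ changes by at most $4T^2\delta$. To bound a supremum over $P$ from below, we may therefore use limits of the conditionals.

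Second, consider $N\ge2$ arms that are all $\mathcal N(0,1)$ or all Bernoulli$(1/2)$, except that one unknown arm has its mean raised by $\epsilon_N=\frac14\min\{1,\sqrt{N/T}\}$. For some position of this arm, the regret is at least

$$\tfrac1{20}\min\{T,\sqrt{NT}\}.\tag{13}$$

This is the argument of Auer et al. (2002, Theorem 5.1). One pull of the raised arm has KL divergence at most $8\epsilon_N^2/3$, so the regret averaged over positions is at least $\epsilon_NT\big(1-1/N-\sqrt{4\epsilon_N^2T/(3N)}\big)\ge\epsilon_NT/5$. The bound is unaffected by duplicating arms, or by adding arms whose feedback has a fixed law and whose mean is at most the base mean.

For a query $A$, let $x_A$ and $z_A$ be its completions with zeros and with ones, respectively. Let $|x|=|\operatorname{supp}(x)|$ be the *weight* of $x$.

### C.1 Part (a)

Substitute $\mathbb 1[x^{(i)}=0]=1-\sum_{v\ne0}\mathbb 1[x^{(i)}=v]$ into $\mathbb 1_A$. This shows that every $\mathbb 1_A$ lies in the span of the $D$ functions

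$$x\mapsto\prod_{i\in\operatorname{supp}(y)}\mathbb 1[x^{(i)}=y^{(i)}],$$

where $y$ ranges over the points counted by $D$. Since $p_A$ is proportional to $P\,\mathbb 1_A$, the $p_A$ span a space of dimension at most $D$.

For a probability vector $\tau$ on $\mathcal A$, consider the matrix

$$\Gamma_{AA'}=\sum_xp_A(x)\,\tau_{A'}\,p_{A'}(x)/p_\tau(x),$$

indexed by the support of $\tau$. It is stochastic and has rank at most $D$, so its trace is at most $D$. The trace equals $1+\sum_A\tau_A\chi^2(p_A\|p_\tau)$. Hence $C_P\le1+\mathcal C\le D$.

For the upper bound, clip the outputs to $[-b,b]$, which changes each mean by at most $e^{-L}$. Rescaling and applying (1) gives $R_T^{\rm known}(P)=\tilde O(\sqrt{DT})$. The regret is also at most $2T$.

For the lower bound, take the product distribution $P(x)\propto\theta^{|x|}$ and let $\theta\to0$. In the limit, query $A$ always returns $x_A$. There are $D\ge2$ such points, and $f$ is arbitrary on them. So (13) applies with $N=D$.

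### C.2 Part (b)

The upper bound follows from Theorem 2 and $C_P\le D$.

For the lower bound, put $m=d-k\ge1$ and call $|x_A|$ the *type* of $A$. The weights of the points of $A$ range from $|x_A|$, attained only by $x_A$, to $|x_A|+m=|z_A|$. For $0\le j\le k$, define

$$G_j=\{x:|x|<j\text{ or }|x|>j+m\},\qquad f_j(x)=\mathbb 1[\,j<|x|\le j+m\,].$$

A query meets $G_j$ if and only if its type differs from $j$. Placing large mass on $G_j$ therefore makes all queries of other types uninformative.

**The term $K$.** Let $j$ be the most frequent type, and let $N$ be the number of queries of that type. Then $N\ge\max\{2,K/(k+1)\}$. For each query $A$ of type $j$, define $P_A$ by the following unnormalized masses:

- $1$ on each point of $G_j$;
- $\theta$ on each point of weight $j$ other than $x_A$;
- $\theta^2$ on $z_A$, $\theta^3$ on $x_A$, and zero elsewhere.

Every query has positive mass. In the limit $\theta\to0$, a query $A'$ is answered as follows.

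- If its type is not $j$, it returns a uniform point of $A'\cap G_j$.
- If its type is $j$ and $x_{A'}\ne x_A$, it returns $x_{A'}$.
- If $x_{A'}=x_A$ and $A'\ne A$, it again returns $x_{A'}$, because $z_A\notin A'$. Indeed, $x_A$ and $z_A$ agree exactly on the control variable set of $A$. Since all these sets have size $k$, the only query containing both points is $A$.
- If $A'=A$, it returns $z_A$.

Under $f_j$, the query $A$ thus has value $1$, and all other queries have value $0$. Until $A$ is first made, the run can be coupled with a reference run in which every query $A'$ of type $j$ returns $x_{A'}$.

Order the queries of type $j$ by their first use in the reference run, with unused queries last. The $i$th of them is absent from the first $\min\{i-1,T\}$ iterations. The regret averaged over $A$ is therefore at least

$$\frac1N\sum_{i=1}^N\min\{i-1,T\}\ge\frac12\min\{N-1,T\}\ge\frac{\min\{K,T\}}{4(k+1)}.\tag{14}$$

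**The term $\sqrt{DT}$.** Let $N_{j,i}$ be the number of points of weight $j$ whose support lies in a control variable set that omits coordinate $i$. Each of the $D$ points is counted for at least $m$ coordinates, and $m/d\ge1/(k+1)$. Also, $N_{1,i}\ge k\ge2$ for some $i$. A maximizing pair $(j,i)$ thus satisfies

$$N_{j,i}\ge\max\{2,\ D/(k+1)^2\}.$$

Let $\mathcal W=\{x:|x|=j,\ x^{(i)}=0\}$. For $x\in\mathcal W$, let $x^+$ be $x$ with coordinate $i$ changed to $1$. Then $f_j(x)=0$ and $f_j(x^+)=1$. Given parameters $\rho_x\in[1/2,3/4]$, assign the following unnormalized masses:

- $1$ on each point of $G_j$ and on each point of weight $j$ outside $\mathcal W$;
- $\theta(1-\rho_x)$ on $x$ and $\theta\rho_x$ on $x^+$, for each $x\in\mathcal W$;
- zero elsewhere.

In the limit $\theta\to0$, there are three kinds of query $A$.

- If $x_A\notin\mathcal W$, then $A$ contains points of mass $1$ and returns a uniform one of them.
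- If $x_A\in\mathcal W$ and $A$ controls coordinate $i$, then $A$ sets it to zero and returns $x_A$.
- If $x_A\in\mathcal W$ and $A$ does not control coordinate $i$, then $x^+\in A$ holds exactly when $x\in A$. So $A$ returns $x_A^+$ with probability $\rho_{x_A}$, and $x_A$ otherwise.

The first two kinds have value zero and reveal nothing about $\rho$. The third kind forms a Bernoulli bandit with $N_{j,i}$ distinct arms. Since $f_j$ is known, $Y_t$ adds no information to $X_t$. By (13), the regret is at least

$$\frac{\min\{T,\sqrt{DT}\}}{20(k+1)}.\tag{15}$$

Choosing the construction that gives the larger of (14) and (15) proves (5).

### C.3 Part (c)

Use the $N$ distributions $P_A$ from the proof of (14), with the objective $\epsilon_Nf_j$. In the limit, the output is $\mathcal N(\epsilon_N,1)$ for the query $A$ and $\mathcal N(0,1)$ for every other query. Nothing else is observed, so (13) applies with $N\ge K/(k+1)$. Running UCB with one arm per query gives the upper bound. $\square$

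## D Discussion on computation and continuous variables

**Computation.** Replace $M$ by the average of $n$ independent, uniformly random feasible permutation matrices. The estimates remain unbiased. Since $\mathbb E[Y_{\sigma(i)}^2]\le2$, their total variance increases by at most $2$. The bound on the clipping bias is unchanged, so Appendix B.2 holds with $V+2$ in place of $V$.

Jerrum et al. (2004) sample a perfect matching of a bipartite graph within total variation $\delta$ of uniform, in time polynomial in $n$ and $\log(1/\delta)$. The algorithm needs at most $T$ matchings. Taking $\delta=T^{-2}$ therefore changes the regret by at most $2$.

**Continuous variables.** Suppose that each variable is continuous and is requested through one of finitely many disjoint ranges. Apply MEPSQ to the vector of ranges containing the input. Given this vector, the output has mean in $[-1,1]$ and variance at most $2$, and its law does not depend on the query.

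Inequality (8) remains valid for any conditional variance up to $3$, and the clipping bias is bounded by conditioning on the full inputs. The lower bounds apply to functions that are constant on products of ranges. All three theorems therefore carry over, with $C_P$ computed from the distribution of the vector of ranges.
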